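# The Price of Robustness for Second-Order Score Matching Rules in Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simulation by Hyvärinen (2005) suggested that score matching remains consistent in independent component analysis when the source density is misspecified. We show that, for the densities used there, this fails unless the mixing matrix has orthogonal columns. We then ask whether another objective can do better, within the standard class of smooth second-order proper scoring rules that need no normalization constant. Call a rule robust if it stays locally consistent under small symmetric changes of the source densities, for all mixing matrices and all local modifications of the logistic working density. We prove that a robust rule with non-singular Hessians can only differentiate the model along rays from the origin. We construct such a rule, which is strictly proper. We also find the price of robustness. In the $n$-dimensional logistic model, every such rule estimates an off-diagonal entry with asymptotic variance at least $(c-o(1))n$, where $c\approx1.60$, and our rule attains this constant. The variance of maximum likelihood is about $5.41$ in every dimension. The bound concerns fixed objective functions and does not cover data-dependent preprocessing such as whitening.

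**Keywords:** score matching, independent component analysis, misspecification, proper scoring rules, asymptotic efficiency

## 1. Introduction

Statistical models are often fitted although a part of them is known to be wrong. Independent component analysis (ICA) is a standard example. We observe $x=As\in\mathbb R^n$, where $n\ge2$, the matrix $A$ is invertible, and the sources $s_j$ are independent. Their densities are unknown, so one chooses *working densities* $f_j=\exp(u_j)$ and fits the non-normalized log-density

$$\ell_W(x)=\sum_{j=1}^n u_j(w_j^Tx), \tag{1}$$

where $w_j^T$ are the rows of $W$. We call $W$ *separating* if $WA$ is the product of a permutation matrix and an invertible diagonal matrix.

The likelihood tolerates a wrong choice of the $f_j$. For centred sources, a separating matrix is a stationary point as soon as the scales of its rows are fitted (Pham and Garat, 1997; Amari and Cardoso, 1997).

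Score matching (Hyvärinen, 2005) replaces the negative log-likelihood by the average of $\Delta\ell+\frac12\|\nabla\ell\|^2$, in which no normalization constant appears. In Section 3.2 of that paper, a logistic working density is fitted to Laplacian sources. The errors keep decreasing with the sample size, which is taken as evidence that score matching has the same tolerance.

Here we determine how much of this tolerance is available to smooth second-order rules. The original objective does not have it (Corollary 3 and Theorem 4). A version that uses only the radial derivative does (Theorem 1). Among rules with non-singular Hessians, only radial ones can have it (Theorem 2). In the logistic model, they pay a factor of order $n$ in variance, with a constant that we find exactly (Theorem 5).

## 2. Robust Estimation by Radial Score Matching

Let $\Phi(x,v)$ be a smooth function on $\mathbb R^n\times\mathbb R^n$ that is convex in $v$. We assume that $\Phi$ and each of its derivatives grow at most polynomially. By a *rule* we mean

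$$S(x,\ell)=\operatorname{div}\big[\nabla_v\Phi(x,\nabla\ell(x))\big]+\nabla\ell^T\nabla_v\Phi(x,\nabla\ell)-\Phi(x,\nabla\ell). \tag{2}$$

This is the standard construction of second-order local scoring rules (Parry et al., 2012; Ehm and Gneiting, 2012; Parry, 2013). We call $M(x,v)=\nabla_v^2\Phi(x,v)$ the *weight matrix*. Score matching has $M=I$, and its weighted versions have $M=M(x)$. Adding to $\Phi$ a function affine in $v$ changes $S$ only by a function of $x$.

Let $\mathcal P$ be the set of smooth positive densities that have all moments and whose logarithms have polynomially bounded derivatives. For $p,q\in\mathcal P$ and $\ell=\log q$, partial integration gives

$$E_p\{S(x,\ell)-S(x,\log p)\}=E_p\{\Phi(x,\nabla\log p)-\Phi(x,\nabla\ell)-\nabla_v\Phi(x,\nabla\ell)^T(\nabla\log p-\nabla\ell)\}. \tag{3}$$

The right side is non-negative, so every rule is proper.

We take the working densities from the set $\mathcal F$ of densities proportional to $\operatorname{sech}^2(t)\,e^{b(t)}$, where $b$ is smooth, even and compactly supported. The case $b=0$ is the logistic density. The population objective is $J(W)=E\,S(x,\ell_W)$.

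Suppose first that the sources have the working densities. Write $W=(I+\Gamma)A^{-1}$ and $y=A^{-1}x$. The derivative of $\ell_W$ in the direction $\Gamma$ is

$$h_\Gamma=\sum_{j,k}\Gamma_{jk}h_{jk},\qquad h_{jk}(y)=u_j'(y_j)\,y_k .$$

By (3), the Hessian of $J$ at $\Gamma=0$ is the quadratic form

$$K(\Gamma,\Gamma)=E\{\nabla_xh_\Gamma^T\,M(x,\nabla\ell_{A^{-1}})\,\nabla_xh_\Gamma\}. \tag{4}$$

We call the rule **regular** if $K$ is positive definite for all $A$ and all $f_1,\dots,f_n\in\mathcal F$.

Now let the source densities be

$$p_j=f_j+\sum_{i=1}^L\varepsilon_{ji}\,(\tilde f_{ji}-f_j),\qquad \tilde f_{ji}\in\mathcal F, \tag{5}$$

with $\varepsilon$ small. For a regular rule, the implicit function theorem gives a unique stationary point $W(\varepsilon)$ of $J$ near $A^{-1}$. It is a strict local minimum, and it is the limit of the nearby local minimizer of the sample objective.

We call a regular rule **robust** if, for every choice of $A$, $f_j$, $L$ and $\tilde f_{ji}$, the matrix $W(\varepsilon)A$ is diagonal for all sufficiently small $\varepsilon$. This asks only for local consistency up to scale, and only under slight symmetric misspecification.

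To construct a robust rule, let $N=x^T\nabla$ and take $\Phi=\frac12(x^Tv)^2$. This gives *radial score matching*:

$$S_{\rm rad}(x,\ell)=N^2\ell+n\,N\ell+\tfrac12(N\ell)^2. \tag{6}$$

It uses only the first two derivatives of the scalar function $\tau\mapsto\ell(e^\tau x)$ at zero.

**Theorem 1** *Radial score matching has the following properties.*

*(a) It is strictly proper on $\mathcal P$: the difference in (3) is zero only if $q=p$.*

*(b) It is regular and robust.*

*(c) Let the sources be independent and symmetric with all moments finite, and let $f_j\in\mathcal F$. If $W=DA^{-1}$, with $D$ diagonal and invertible, is stationary for $J$ with respect to $D$, then it is stationary with respect to all entries of $W$.*

Our main result is a converse.

**Theorem 2** *Consider a regular rule.*

*(a) If it is robust, then $M(x,v)$ is a scalar multiple of $xx^T$ for all $x\neq0$ and all $v$.*

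*(b) Assume that $M(x,v)\ne0$ whenever $x\ne0$. Then the rule is robust if and only if*

$$M(x,v)+M(-x,-v)=a(x^Tv)\,xx^T$$

*for some function $a$ of one variable.*

The proofs are in Appendices A and B. The main difficulty in Theorem 2 is that the scales of the rows adapt to the misspecification, so the remaining estimating equations are constrained only after the scale equations are solved. Lemma 6 turns this implicit condition into a pointwise identity.

**Corollary 3** *No regular rule is robust if its weight matrix is independent of $x$, or has rank at least two at some point. In particular, the original score matching rule is not robust.*

Indeed, a matrix that is a multiple of $xx^T$ for every $x\neq0$ is zero, and $M=0$ is not regular. If the rank is at least two at a point, the same holds nearby, contradicting (a). The regularity of the original rule is checked in Appendix A.

## 3. Examples

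In both examples, every working density is the logistic density $\frac12\operatorname{sech}^2t$, and $g(t)=-2\tanh t$ is its log-derivative. This is the model of Hyvärinen (2005, Section 3.2), with a scale factor absorbed into $W$. We use the derivative of the log-density $G$ given there; the printed formula for $g$ has $\pi/3$ in place of $\pi/\sqrt3$.

### 3.1 Laplacian Sources

Corollary 3 does not say which misspecifications cause a bias. The one in the original simulation does.

**Theorem 4** *Let the sources be independent Laplacian variables of unit variance.*

*(a) The population objective of the original score matching rule has a separating stationary point if and only if $A^TA$ is diagonal. Otherwise, almost surely, no sequence of stationary points of the sample objectives has a separating accumulation point as the sample size tends to infinity.*

*(b) The population objective of radial score matching has a separating stationary point for every $A$.*

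See Appendix C for the proof. The original paper does not report its mixing matrices, so we cannot say how large the bias was in that experiment. In (b) we claim stationarity only. That the point is a local minimum is proved for the small perturbations (5).

### 3.2 Logistic Sources

#### 3.2.1 Asymptotic Variance

Now let the model be correct. For a regular rule, let $\hat W$ be the local minimizer near $A^{-1}$ computed from $T$ observations. It is asymptotically normal with the usual sandwich covariance (van der Vaart, 1998, Theorems 5.41 and 5.42). Denote by $\sigma^2$ the asymptotic variance of $\sqrt T(\hat WA)_{12}$, and put

$$\alpha=\frac{\pi^2(15+2\pi^2)}{135},\qquad \beta=\frac{3+\pi^2}{9},\qquad c=\frac{\alpha\beta}{\alpha^2-\beta^4}\approx1.60 .$$

**Theorem 5** *In the correctly specified logistic model:*

*(a) Every regular robust rule has $\sigma^2\ge(c-o(1))\,n$ as $n\to\infty$. The $o(1)$ term depends on neither the rule nor $A$.*

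*(b) Radial score matching has $\sigma^2=cn+O(1)$, independently of $A$.*

*(c) Maximum likelihood has $\sigma^2=9\pi^2/(\pi^4-81)\approx5.41$. For orthogonal $A$, the original score matching rule also has a variance that does not depend on $n$.*

The proof is in Appendix D. Thus the simple rule (6) is asymptotically optimal among all regular robust rules.

#### 3.2.2 Intuitive Interpretation

The original objective measures gradients in the Euclidean metric of the data space. If $A$ is not orthogonal, this metric couples different sources, and an error in one source density moves the other filters. The radial direction avoids this because it is preserved by every linear map.

However, a radial rule only compares the conditional distributions of $\|x\|$ given $x/\|x\|$. In high dimension, the radius varies by a relative amount of order $n^{-1/2}$. A parameter that involves two sources then retains a fraction of order $1/n$ of its information.

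## 4. Discussion

### 4.1 Comparison with Quasi-Likelihood and Whitening

The role of equivariance in ICA is well known (Cardoso and Laheld, 1996), and our proof of robustness is the familiar argument from equivariance and sign symmetry. Theorem 2 does not assume equivariance. It derives the radial form from consistency alone.

The lower bound does not apply to every method that avoids the normalization constant. Exact whitening makes $A$ orthogonal, which removes the obstruction in Theorem 4, but whitening from a sample makes the weight matrix depend on that sample. Likewise, the quasi-likelihood equations $E\{g(y)y^T\}=-I$ can be solved directly. Our results show that no single fixed objective of the form (2) can replace these devices without the loss in Theorem 5.

### 4.2 Comparison with Other Versions of Score Matching

Weighted objectives were studied by Hyvärinen (2007), Lyu (2009), Yu et al. (2019) and Barp et al. (2019). For $n=1$, formula (6) is the objective of Hyvärinen (2007) for non-negative data. For $n\ge2$, that objective has the weight $\operatorname{diag}(x_1^2,\dots,x_n^2)$, whereas ours has $xx^T$. Sliced score matching (Song et al., 2019) also uses one direction at a time, but the direction is random and its average is the original objective.

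Forbes and Lauritzen (2015) point out that score matching is not invariant under transformations of the data. Kanamori and Fujisawa (2014) characterize affine invariance in a class of scores that involve integrals of the model density. Koehler et al. (2023) and Nagai and Yano (2026) analyze the efficiency of score matching in correctly specified models. We know of no earlier characterization of the rules (2) that are robust in ICA, or lower bound on their variance.

### 4.3 Conclusion

Regular rules of the form (2) can be robust in ICA, but only by being radial. In the logistic model, the smallest variance they can then achieve is asymptotic to $cn$. Our positive results require sources that are symmetric about a known centre. Rules involving derivatives of order higher than two are not covered, and we leave open whether they can avoid the factor $n$.

## Appendix A. Proof of Theorem 1

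For (a), the difference in (3) equals $\frac12E_p\{(N\log q-N\log p)^2\}$. If it vanishes, then $\log q-\log p$ is constant on every ray from the origin. By continuity at the origin it is constant, so $q=p$.

Next we show that $h_\Gamma$ is constant only if $\Gamma=0$. The constant must be $h_\Gamma(0)=0$. Restricting to the coordinate axes gives $\Gamma_{jj}=0$. Restricting to a coordinate plane then gives

$$\Gamma_{jk}\,u_j'(y_j)/y_j=-\Gamma_{kj}\,u_k'(y_k)/y_k\qquad(y_j,y_k\neq0).$$

The functions $u_j'(t)/t$ are not constant, so $\Gamma_{jk}=\Gamma_{kj}=0$. By (4), the original rule is therefore regular. So is the radial rule, since $Nh_\Gamma=0$ forces $h_\Gamma$ to be constant.

For the remaining claims, consider more generally any rule with $\Phi=\phi(x^Tv)$. Then

$$S=(n+N\ell)\,\phi'(N\ell)+\phi''(N\ell)\,N^2\ell-\phi(N\ell).$$

The operator $N$ commutes with linear changes of variables. Hence $J(W)=\rho(WA)$, where $\rho(G)=E\,S(Gs,\ell_I)$.

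Both $S(\cdot,\ell_I)$ and the law of $s$ are invariant under sign changes of the coordinates. Thus $\rho(\Sigma G\Sigma)=\rho(G)$ for every diagonal sign matrix $\Sigma$. It follows that all off-diagonal partial derivatives of $\rho$ vanish at diagonal matrices, which proves (c).

If the rule is regular, the restriction of $\rho$ to diagonal matrices has a stationary point near $I$ for small $\varepsilon$ in (5). This point is stationary for $\rho$, so by uniqueness it equals $W(\varepsilon)A$. Thus every regular rule with $\Phi=\phi(x^Tv)$ is robust, and (b) follows. ∎

## Appendix B. Proof of Theorem 2

All data densities and model densities are even. Replacing $\Phi$ by $\frac12[\Phi(x,v)+\Phi(-x,-v)]$ therefore leaves $J$ unchanged. If the symmetrized weight matrix annihilates $x^\perp$, so does the original one, because both summands are positive semidefinite. We may thus assume throughout that $\Phi(x,v)=\Phi(-x,-v)$.

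Fix $W$, use the coordinates $y=Wx$, and put $B(y)=WM(x,\nabla\ell_W(x))W^T$. Let $\Psi_{jk}$ be the derivative of $S(x,\ell_W)$ under the change $w_j\to w_j+\tau w_k$. Differentiating (2) gives

$$\Psi_{jk}=\operatorname{div}_y(B\nabla_yh_{jk})+u'(y)^TB\nabla_yh_{jk}, \tag{7}$$

where $u'(y)$ is the vector with entries $u_i'(y_i)$. The matrix $B$ depends on the working densities only through $u'$. Hence

$$\Psi_{jk}=y_kB_{jj}\,u_j'''(y_j)+\text{a smooth function of }(W,y,u',u''). \tag{8}$$

For a function $F$ of $y$, let $\langle F\rangle(y)$ denote its average over the $2^n$ points $(\pm y_1,\dots,\pm y_n)$.

**Lemma 6** *Let the rule be regular and robust. Fix $W$, working densities in $\mathcal F$, a point $y\in(0,\infty)^n$ and a number $\eta>0$. Put $y^\circ=(\eta,y_2,\dots,y_n)$. Assume that $\langle B_{11}\rangle(y^\circ)>0$ and that $\langle B_{jj}\rangle(y)>0$ for $j\ge2$. Then*

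$$\eta\,\langle B_{11}\rangle(y^\circ)\,\langle\Psi_{12}\rangle(y)=\langle\operatorname{sgn}(y_1)\,y_2B_{11}\rangle(y^\circ)\,\langle\Psi_{11}\rangle(y). \tag{9}$$

*Proof of lemma.* We move the source distribution from the working density towards point masses. Along the way, small corrections keep the scale equations satisfied.

Put $\eta_1=\eta$ and $\eta_j=y_j$ for $j\geq2$. Choose a smooth function $\kappa$ supported in $(-1,1)$ with $\kappa'''(0)=1$. For small $\delta>0$, define

$$u_j^\delta(\xi)=u_j(\xi)+\delta^3\kappa\big((|\xi|-\eta_j-2\delta)/\delta\big).$$

Let $f_j^\delta\in\mathcal F$ be the corresponding densities, and $\Psi^\delta_{jk}$ the corresponding functions (7). As $\delta\to0$, the added term tends to zero uniformly, together with its first two derivatives. Its third derivative is bounded, is supported where $\eta_j+\delta\le|\xi|\le\eta_j+3\delta$, and equals $\pm1$ at $\pm(\eta_j+2\delta)$.

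Let $\nu[b]$ be a smooth even probability density supported within $\delta^2$ of $\pm b$. For $t\in\mathbb R$ and $z\in\mathbb R^n$, set

$$p_j=(1-t)f_j^\delta+t\,\nu[y_j]+z_j\big(\nu[\eta_j+2\delta]-\nu[\eta_j]\big),$$

$$F^\delta_{jk}(t,z)=\int\Psi^\delta_{jk}(\xi)\prod_ip_i(\xi_i)\,d\xi .$$

Since $\frac12(f_j^\delta+\nu[b])\in\mathcal F$, these $p_j$ have the form (5) when $(t,z)$ is small. In that case $F^\delta_{jk}$ are the derivatives of $J$ at $W$, for the mixing matrix $A=W^{-1}$. In particular, $F^\delta_{jk}(0,0)=0$.

The $F^\delta_{jk}$ are polynomials of degree at most $n$, and we compute their limits. The signed measure multiplying $z_i$ tends weakly to zero. By (8), it contributes in the limit only through the added third derivative, and only when $i=j$. Dominated convergence therefore gives, coefficient by coefficient,

$$F^\delta_{jk}(t,z)\longrightarrow P_{jk}(t)+z_jQ_{jk}(t). \tag{10}$$

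Here $P_{jk}(t)$ is the mean of $\Psi_{jk}(\xi)$ when the $\xi_i$ are independent, and $\xi_i$ is drawn from $f_i$ with probability $1-t$ and uniformly from $\{\pm y_i\}$ with probability $t$. The polynomial $Q_{jk}(t)$ is the mean of $\operatorname{sgn}(\xi_j)\xi_kB_{jj}(\xi)$ under the same law, except that $\xi_j$ is uniform on $\{\pm\eta_j\}$.

The function $B_{jj}$ is continuous and non-negative. By assumption, it is positive at some point in the support of this last law. Thus $Q_{jj}(t)>0$ for all $t\in[0,1]$. Put $z_j^0(t)=-P_{jj}(t)/Q_{jj}(t)$, and note that $z^0(0)=0$.

By (10), for small $\delta$ and all $t\in[0,1]$, the map

$$z\mapsto\big(z_j-F^\delta_{jj}(t,z)/Q_{jj}(t)\big)_{j=1}^n$$

is a contraction of the closed unit ball around $z^0(t)$. Its fixed point $z^\delta(t)$ solves all the scale equations $F_{jj}^\delta=0$. It is real analytic in $t$ by the implicit function theorem. Moreover, $z^\delta(0)=0$ by uniqueness, and $z^\delta(t)\to z^0(t)$ as $\delta\to0$.

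Now fix $\delta$, let $t$ be small, and take $z=z^\delta(t)$. By regularity, the function $D\mapsto J(DW)$ on diagonal matrices has only one stationary point near $I$. The scale equations say that this point is $I$. Robustness says that the stationary point of $J$ near $W$ has the form $DW$. It is therefore $W$ itself, and

$$F^\delta_{12}(t,z^\delta(t))=0 .$$

This holds for small $t\geq0$, and hence for all $t\in[0,1]$ by analyticity. Setting $t=1$ and letting $\delta\to0$ gives $Q_{11}(1)P_{12}(1)=Q_{12}(1)P_{11}(1)$, which is (9). ∎

**Proof of (a).** Fix $x\neq0$ and a non-zero vector $w\perp x$. Write $\partial_w$ for differentiation in the direction $w$ with respect to $v$. We claim that

$$\partial_w\big[v^TM(x,v)v\big]=0\qquad\text{for all }v. \tag{11}$$

The function in brackets is non-negative, so (11) holds wherever it vanishes. By continuity, it suffices to treat $v$ with $v^TM(x,v)v>0$ and $v^Tx\ne0$.

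Let $e$ be the sign of $v^Tx$. Take $w_1=ev$, and let $w_2=w,w_3,\dots,w_n$ be a basis of $x^\perp$. Then $y=Wx=(y_1,0,\dots,0)$ with $y_1>0$. We want to apply (9) at this point, with $\eta=y_1$ and the derivative values

$$u'=(e,0,\dots,0),\qquad u''=(\gamma,0,\dots,0),\qquad u'''=0,$$

where $\gamma$ is arbitrary. Note that $W^Tu'=v$.

To justify this, approximate $W$ by invertible matrices $\tilde W$ whose rows satisfy $\tilde w_j^Tx>0$ and $\tilde w_j^TM(x,v)\tilde w_j>0$. This is possible because $M(x,v)\ne0$. A density in $\mathcal F$ can have any prescribed first three log-derivatives at a positive point. We may therefore prescribe $u'=\tilde W^{-T}v$, and $u'',u'''$ as above, at the point $\tilde Wx$. Lemma 6 then applies. For each fixed pattern of signs, the terms in (9) are continuous in the matrix and in the prescribed values, so (9) holds in the limit.

In the limit, the right side of (9) vanishes because $y_2=0$. Sign changes in the coordinates $j\ge2$ have no effect. A sign change in the first coordinate sends $(x,v)$ to $(-x,-v)$, which has no effect either, by the symmetry of $\Phi$. Since $B_{11}=v^TM(x,v)v>0$, we obtain $\Psi_{12}=0$ for every $\gamma$.

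At this point, $\nabla_yh_{12}=(0,e,0,\dots,0)$. By (7), the coefficient of $\gamma$ in $\Psi_{12}$ is

$$2w_1^TMw+e\,w_1^T(\partial_wM)w_1=e\,\partial_w\big[v^TM(x,v)v\big].$$

This coefficient must vanish, which proves (11).

Now put $\zeta(\tau)=(\partial_w\Phi)(x,\tau v)$. Equation (11) at the point $\tau v$ reads $\tau^2\zeta''+2\tau\zeta'=0$. So $\tau^2\zeta'$ is constant, and its value at $\tau=0$ is zero. Hence $\partial_w\Phi(x,v)=\partial_w\Phi(x,0)$ for all $v$. Differentiating in $v$ gives $M(x,v)w=0$. This holds for every $w\perp x$, which proves (a).

**Proof of (b).** If $M$ has the stated form, then the symmetrized $\Phi$ differs from some $\phi(x^Tv)$ by a function affine in $v$. The rule is then robust by Appendix A.

Conversely, let the rule be robust. By (a), $Mw=0$ for $w\perp x$. Since $M$ is a Hessian, also $\partial_wM=0$. Thus

$$M(x,v)=a(x,x^Tv)\,xx^T,$$

where $a(x,r)>0$ is continuous for $x\neq0$ and even in $x$. It follows that $B=a\,yy^T$, so the assumptions of Lemma 6 hold for all positive $y$ and $\eta$.

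Fix $y$ and $r\in\mathbb R$. Choose $u_1'(y_1)$ so that $\sum_jy_ju_j'(y_j)=r$. This sum equals $x^T\nabla\ell_W$ and is invariant under sign changes. By (8), we can also choose $u_1'''(y_1)$ so that $\langle\Psi_{11}\rangle(y)\ne0$. Then (9) gives

$$\frac{\langle\Psi_{12}\rangle(y)}{\langle\Psi_{11}\rangle(y)}=\frac{y_2}{\eta}\,\frac{\langle\operatorname{sgn}(y_1y_2)\,a\rangle(y^\circ)}{\langle a\rangle(y^\circ)} .$$

The left side does not depend on $\eta$, and the right side is at most $y_2/\eta$ in absolute value. Both sides are therefore zero.

Take $\eta=y_1$, and let $y_3,\dots,y_n$ tend to zero with $r$ fixed. Since $a$ is even in $x$, we obtain

$$a(x_+,r)=a(x_-,r),\qquad x_\pm=W^{-1}(y_1,\pm y_2,0,\dots,0)^T.$$

Every linearly independent pair of vectors arises as $x_\pm$ for some $W$. Hence $a$ does not depend on $x$. ∎

## Appendix C. Proof of Theorem 4

For (a), put $C=WW^T$ and $y=Wx$. The objective is

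$$J(W)=E\Big\{\sum_jC_{jj}\,g'(y_j)+\tfrac12\sum_{j,k}C_{jk}\,g(y_j)g(y_k)\Big\}.$$

It is invariant under permutations and sign changes of the rows, so it suffices to consider $W=DA^{-1}$ with $D$ positive and diagonal. Then the $y_j$ are independent and symmetric, and $|y_j|$ is exponential with some rate $\lambda_j$. Every vector of positive rates arises from some $D$.

For an exponential variable $t$ with rate $\lambda$, define

$$a(\lambda)=E\operatorname{sech}^2t,\qquad b(\lambda)=E\{t\tanh t\}.$$

We use the identity $E\varphi'(t)=\lambda E\varphi(t)$, valid for smooth $\varphi$ with bounded derivative and $\varphi(0)=0$. It gives $a=\lambda E\tanh t$ and $E(t\tanh t)''=\lambda^2b$.

Differentiate $J$ under the change $w_j\to w_j+\tau w_k$. Terms that are odd in some coordinate have mean zero. For $k=j$, what remains is

$$C_{jj}\,E\{2g'+g^2+y_j(g''+gg')\}=4C_{jj}\big[1-\lambda_j^2b(\lambda_j)\big]. \tag{12}$$

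For $k\ne j$, it is

$$C_{jk}\big[2Eg'(y_j)+Eg(y_j)^2+Eg'(y_j)\,E\{y_kg(y_k)\}\big]=4C_{jk}\big[1-a(\lambda_j)(2-b(\lambda_k))\big]. \tag{13}$$

The function

$$\lambda^2b(\lambda)=\int_0^\infty z\,\lambda\tanh(z/\lambda)\,e^{-z}\,dz$$

increases strictly from $0$ to $2$. So (12) vanishes exactly when $\lambda_j$ equals the unique solution $\lambda_*$ of $\lambda^2b(\lambda)=1$.

We show that the bracket in (13) is then positive. Expanding $\tanh t=1-2\sum_{k\ge1}(-1)^{k+1}e^{-2kt}$ gives, at $\lambda=4/3$,

$$a=\tfrac43(1-4S_1),\qquad\lambda^2b=\tfrac43(1-8S_2),\qquad S_i=\sum_{k\ge1}\frac{(-1)^{k+1}}{(3k+2)^i}.$$

First,

$$S_2\le\tfrac1{25}-\tfrac1{64}+\tfrac1{121}-\tfrac1{196}+\tfrac1{289}<\tfrac1{32},$$

so $\lambda_*<4/3$. Second, an alternating series whose terms decrease convexly to zero is at least half its first term. Hence $S_1\ge\frac15-\frac18+\frac1{22}=\frac{53}{440}$, and $a(4/3)\le38/55$. Since $a$ is increasing,

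$$a(\lambda_*)\big(2-\lambda_*^{-2}\big)\le\frac{38}{55}\cdot\frac{23}{16}=\frac{874}{880}<1.$$

Thus a separating stationary point exists if and only if $C=D(A^TA)^{-1}D$ is diagonal, that is, if and only if $A^TA$ is diagonal.

The gradient of each summand of the sample objective is continuous in $W$, and is locally bounded by a multiple of $1+\|x\|$. By the uniform law of large numbers, the sample gradient converges almost surely to $\nabla J$, uniformly on compact sets. Every accumulation point of sample stationary points is therefore stationary for $J$. This completes (a).

For (b), use the function $\rho$ of Appendix A. By (6) and dominated convergence,

$$\rho(dI)\sim-(2n+4)\,d^2E\|s\|^2\quad(d\to0),\qquad\rho(dI)\sim2d^2E\|s\|_1^2\quad(d\to\infty).$$

So $\rho(dI)$ attains its minimum at some $d>0$. There, the $n$ diagonal derivatives of $\rho$ sum to zero. They are equal by permutation symmetry, so each is zero. Theorem 1(c) now applies. ∎

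## Appendix D. Proof of Theorem 5

We work in the coordinates $y=A^{-1}x$, in which $N=y^T\nabla_y$. Put

$$r=\sum_jy_jg(y_j),\qquad m(t)=(tg(t))',\qquad k(t)=-t\,m(t)=2t\tanh t+2t^2\operatorname{sech}^2t.$$

Then $k\geq0$, $Nr=-\sum_jk(y_j)$ and $Nh_{12}=m(y_1)y_2$.

We need three standard integrals:

$$\int_0^\infty t^2\operatorname{sech}^2t\,dt=\frac{\pi^2}{12},\quad \int_0^\infty t^2\operatorname{sech}^4t\,dt=\frac{\pi^2-6}{18},\quad \int_0^\infty t^2\operatorname{sech}^6t\,dt=\frac{2\pi^2-15}{45}.$$

They give $Ek(y_1)=\beta$ and $Em(y_1)^2\,Ey_2^2=\alpha$. The Gram matrix of $Nh_{12}$ and $Nh_{21}$ is therefore

$$K_2=\begin{pmatrix}\alpha&\beta^2\\ \beta^2&\alpha\end{pmatrix},\qquad\text{and}\qquad c=\beta\,(K_2^{-1})_{11}.$$

Partial integration along each ray shows that $E\{N\varphi+(n+r)\varphi\}=0$. This holds for any $\varphi$ that is smooth away from zero, provided $\varphi$ and $N\varphi$ are bounded by a polynomial. Applying it to $\varphi=(n+r)\chi^2$ gives

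$$E\{(N\chi+(n+r)\chi)^2\}=E\{(N\chi)^2\}+E\Big\{\chi^2\sum_jk(y_j)\Big\}. \tag{14}$$

This is the identity behind the one-dimensional variance inequality of Brascamp and Lieb (1976).

**Proof of (a).** Define the vector field

$$X=\sum_{j,l}(K^{-1})_{12,jl}\,B\nabla h_{jl}.$$

By the sandwich formula, (7) and (4),

$$\sigma^2=E\{(\operatorname{div}X+u'^TX)^2\},\qquad E\{X^T\nabla h_\Gamma\}=\Gamma_{12}\quad\text{for all }\Gamma.$$

By Theorem 2(a), $X=\chi y$ for a scalar function $\chi$ on $y\neq0$. The field $X$ is smooth, and $X(0)=0$ by continuity along different rays. Hence $\chi$ and $N\chi$ are bounded near zero, and (14) applies. Since $\operatorname{div}X+u'^TX=N\chi+(n+r)\chi$, we obtain

$$\sigma^2\ge E\Big\{\chi^2\sum_jk(y_j)\Big\},\qquad E\{\chi\,Nh_\Gamma\}=\Gamma_{12}.$$

Take $\Gamma$ with only the entries $\gamma=(\Gamma_{12},\Gamma_{21})^T$ non-zero. Then $Nh_\Gamma$ depends only on $y_1$ and $y_2$. The Cauchy–Schwarz inequality and independence give

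$$\Gamma_{12}^2\le\sigma^2\,E\Big\{\frac{(Nh_\Gamma)^2}{\sum_jk(y_j)}\Big\}\le\sigma^2\,\kappa_n\,\gamma^TK_2\gamma,\qquad\kappa_n=E\Big\{\Big(\sum_{j=3}^nk(y_j)\Big)^{-1}\Big\}.$$

Optimizing over $\gamma$ yields the finite-dimensional bound

$$\sigma^2\ge(K_2^{-1})_{11}/\kappa_n .$$

It remains to show that $n\kappa_n\to1/\beta$. The average $\bar k_l$ of $l$ independent copies of $k(y_1)$ tends to $\beta$ almost surely. Since $k(t)$ is at least a positive multiple of $\min(t^2,1)$, the moment $E\bar k_l^{-2}$ is finite for $l\ge5$. By Jensen's inequality, it is non-increasing in $l$. The variables $\bar k_l^{-1}$, $l\geq5$, are thus uniformly integrable, and their means tend to $1/\beta$.

**Proof of (b).** For the radial rule, $B=yy^T$ whatever $A$ is. Under sign changes of the coordinates, $h_{jl}$ and $\Psi_{jl}$ are multiplied by the product of the $j$th and $l$th signs. The entries $(1,2)$ and $(2,1)$ therefore form a separate block, both in the Hessian and in the covariance of the $\Psi_{jl}$.

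The Hessian block is $K_2$. By (14) with $\chi=Nh_\Gamma$, the covariance block is $(n-2)\beta K_2+V_0$, where $V_0$ does not depend on $n$. The sandwich formula gives

$$\sigma^2=(n-2)c+(K_2^{-1}V_0K_2^{-1})_{11}.$$

**Proof of (c).** The same block structure holds for the likelihood. The Fisher information block has diagonal entries $Eg(y_1)^2Ey_2^2=\pi^2/9$ and off-diagonal entries $(E\,y_1g(y_1))^2=1$. Inverting it gives the stated variance.

For the original score matching rule with orthogonal $A$, we have $B=I$. The block structure again holds, and by (7) the block involves only $y_1$ and $y_2$. Its variance therefore does not depend on $n$. ∎

## References

S.-I. Amari and J.-F. Cardoso. Blind source separation: semiparametric statistical approach. *IEEE Transactions on Signal Processing*, 45(11):2692–2700, 1997.

A. Barp, F.-X. Briol, A. Duncan, M. Girolami, and L. Mackey. Minimum Stein discrepancy estimators. In *Advances in Neural Information Processing Systems 32*, 2019.

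H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

J.-F. Cardoso and B. H. Laheld. Equivariant adaptive source separation. *IEEE Transactions on Signal Processing*, 44(12):3017–3030, 1996.

W. Ehm and T. Gneiting. Local proper scoring rules of order two. *Annals of Statistics*, 40(1):609–637, 2012.

P. G. M. Forbes and S. Lauritzen. Linear estimating equations for exponential families with application to Gaussian linear concentration models. *Linear Algebra and its Applications*, 473:261–283, 2015.

A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6:695–709, 2005.

A. Hyvärinen. Some extensions of score matching. *Computational Statistics & Data Analysis*, 51:2499–2512, 2007.

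T. Kanamori and H. Fujisawa. Affine invariant divergences associated with proper composite scoring rules and their applications. *Bernoulli*, 20(4):2278–2304, 2014.

F. Koehler, A. Heckett, and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. In *International Conference on Learning Representations*, 2023.

S. Lyu. Interpretation and generalization of score matching. In *Uncertainty in Artificial Intelligence*, 2009.

M. Nagai and K. Yano. The geometry of Stein's method of moments: a canonical decomposition via score matching. arXiv:2603.12843, 2026.

M. Parry. Multidimensional local scoring rules. In *Proceedings of the 59th ISI World Statistics Congress*, 2013.

M. Parry, A. P. Dawid, and S. Lauritzen. Proper local scoring rules. *Annals of Statistics*, 40(1):561–592, 2012.

D.-T. Pham and P. Garat. Blind separation of mixture of independent sources through a quasi-maximum likelihood approach. *IEEE Transactions on Signal Processing*, 45(7):1712–1725, 1997.

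Y. Song, S. Garg, J. Shi, and S. Ermon. Sliced score matching: a scalable approach to density and score estimation. In *Uncertainty in Artificial Intelligence*, 2019.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

S. Yu, M. Drton, and A. Shojaie. Generalized score matching for non-negative data. *Journal of Machine Learning Research*, 20(76):1–70, 2019.
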